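# Generic rank, zeros and fault isolation in Multi-hop Control Networks with sampled structured plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Multi-hop Control Network (MCN) a continuous-time plant is sampled once per communication frame. Sampling destroys the independence of parameters on which the disjoint-path conditions for Fault Detection and Isolation (FDI) rest. For a class of plant zero patterns that includes every pattern admitting a Hurwitz matrix, we prove that the generic rank of the sampled plant is the maximum number of disjoint paths in the *transitive closure* of its graph. For this class we also decide when the sampled plant is generically free of invariant zeros. We derive necessary and sufficient conditions, checkable in polynomial time for a given set of nodes, for generic FDI and for the detection of every persistent attack. For arbitrary patterns we determine the generic rank when actuators and sensors act at generic instants within two separate windows of the frame.

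## I. Introduction

In an MCN a controller exchanges data with a continuous-time plant through wireless relays that follow a periodic schedule [2]. Relays can fail or be taken over, and one would like to know from the topology alone whether the faulty ones can be identified. D'Innocenzo, Di Benedetto and Smarra [1] gave an answer in terms of vertex disjoint paths through the routing graphs and a graph of the plant. Like other structural results on diagnosis and security [4]–[7], it rests on the theorem that the generic rank of a structured transfer matrix is the maximum number of disjoint input–output paths [3].

That theorem requires the nonzero entries of the system matrices to be independent. The network, however, sees the plant through a hold and a sampler, and the entries of $e^{AT}$ are interdependent transcendental functions of the physical parameters. Counting paths in the graph of the continuous-time plant can underestimate the rank. Counting them in the graph of the discretized matrices can overestimate it (Example 1).

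**Paper contribution:** We assume that the state graph is covered by disjoint cycles and has a loop in each strongly connected component (Assumption 1). This holds whenever some choice of the parameters makes the plant asymptotically stable, although the actual plant need not be stable. Under this assumption, and for almost all parameter values, we prove the following.

1. The rank of the sampled plant is the maximum size of a linking in the transitive closure of its graph (Theorem 6). Bottlenecks inside the plant therefore do not limit the rank.
2. The absence of invariant zeros, including those created by sampling, is decided by two matching conditions (Theorem 7).
3. FDI of node failures is possible exactly when a linking exists through the closure (Theorem 9). The finest clustering of nodes that enables FDI, asked for at the end of [1], is computable in polynomial time (Corollary 10).
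4. Three conditions on graph and schedule decide whether a set of malicious nodes can hide a persistent attack or state error, including in the zero dynamics (Theorem 11).

Section VI shows that neither half of Assumption 1 can be dropped from Theorem 6. It also gives a rank formula for all plants when the actuation and sensing instants are generic within two separate windows.

**Related work:** Generic rank, zeros and input observability of structured systems are well understood when the parameters enter the system matrices freely [3], [5], [8]. For a given numerical plant, sampling zeros are classical [9], and attacks on sampled plants have been studied by algebraic methods [10], [11]. The generic results of [12] concern multirate systems with unstructured matrices, and [13] treats controllability of sampled networks. When the state graph is a path, minors of the exponential can be handled by total positivity [14]. We know of no earlier graph characterization of the rank or the zeros of a sampled structured system.

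Our proof borrows three ideas: expressing ranks by matroid intersection [15], using Galois symmetry to study minors of eigenvector matrices, as in [16], and reading tight sets off a minimum-norm point [17]. The main new steps are Lemmas 3 and 4.

**Notation:** An *$r$-linking* is a set of $r$ vertex disjoint paths between two given vertex sets. The *term rank* of a zero pattern is the largest number of free entries with no two in a row or column; it equals the generic rank. The rank of a rational matrix is its normal rank. We write $\mathbb C^\Omega$ for the vectors supported on $\Omega$, and $e_j$ for a unit vector. See [20] for matroids, submodular functions and the theorems of Menger, Edmonds and Rado.

## II. MCN model

We use the model of [1].

**Definition 1.** An MCN consists of a plant
$$\dot x=Ax+B\tilde u,\qquad \tilde y=Cx,$$
with $n$ states, $m$ inputs and $\ell$ outputs, a frame duration $T>0$, and one *routing graph* for each input and output component. A routing graph is an acyclic union of paths from the controller to an actuator, or from a sensor to the controller. Each link of each routing graph has its own real weight. The schedule assigns to each path an integer delay, measured in frames.

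**Nominal MCN:** The input is held constant over each frame and the output is sampled at the frame boundaries. This gives
$$\Phi=e^{AT},\qquad \Gamma=\int_0^Te^{At}dt\,B,\qquad P(z)=C(zI-\Phi)^{-1}\Gamma .$$
A routing graph has as transfer function the sum, over its paths, of the product of the weights times $z^{-\text{delay}}$. These functions form diagonal matrices $R(z)$ for the inputs and $O(z)$ for the outputs, and $y=OPRu$.

**Faulty MCN:** Let $\phi(v)$ be the set of components that node $v$ transmits. A signal added by $v$ to component $i$ reaches the end of the routing graph through $F_{v,i}(z)$, the analogous sum over paths starting at $v$.

A *failure signal* $f$ belongs to a node $v$ and is added to the components in a nonempty set $\phi(f)\subseteq\phi(v)$. Signals of the same node have disjoint sets. This covers both cases considered in [1]: one signal per node, and one per node and component. For a vector $f$ of $r$ signals,
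$$y=OPRu+Hf,\qquad H=\begin{bmatrix}OP&I_\ell\end{bmatrix}F,\tag{1}$$
where the nonzero entries of the $(m+\ell)\times r$ matrix $F$ are the $F_{v,i}$.

The *diagonal FDI problem* asks for a stable causal filter, driven by $u$ and $y$, whose transfer matrix is zero from $u$ and diagonal and nonsingular from $f$. It is solvable if and only if $\operatorname{rank}H=r$. Necessity is clear. For sufficiency, apply a left inverse of $H$ to $y-OPRu$ and clear denominators with a polynomial in $z^{-1}$.

## III. Structured model of the sampled plant

Each entry of $A,B,C$ is either zero or a free real parameter. The link weights are also free. A property is *generic* if, for each fixed $T$, it holds for Lebesgue almost all parameter values.

The graph $\mathcal G$ has input, state and output vertices $U,X,Y$. It has an edge $x_j\to x_i$ when $A_{ij}$ is free, and likewise for $B$ and $C$. Its restriction to $X$ is the *state graph*.

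**Definition 2.** The *closure* $\mathcal G^*$ is obtained from $\mathcal G$ by adding an edge $x\to x'$ whenever the state $x'$ is reachable from the state $x$. A set $\Omega\subseteq X$ is *closed* if no edge of the state graph leaves it. Let $c(\Omega)$ be the term rank of the columns $\Omega$ of $C$, and $b(\Omega)$ that of the rows $\Omega$ of $B$. Put
$$\kappa(\Omega)=c(\Omega)+b(X\setminus\Omega).$$

**Proposition 1.** *The maximum size $r^*$ of a linking from $U$ to $Y$ in $\mathcal G^*$ is the minimum of $\kappa$ over closed sets.*

*Proof.* Let $\Omega$ be closed. Each path of a linking has its first state outside $\Omega$ or its last state inside $\Omega$. At most $b(X\setminus\Omega)$ paths are of the first kind and at most $c(\Omega)$ of the second, so $r^*\le\kappa(\Omega)$.

By Menger's theorem some set $Q$ of $r^*$ vertices meets all input–output paths of $\mathcal G^*$. Take the states outside $Q$ that receive an edge from an input outside $Q$, and let $\Omega$ be the smallest closed set containing them. Every edge from $U$ to $X\setminus\Omega$ has an end in $Q$. So does every edge from $\Omega$ to $Y$, since otherwise a path of $\mathcal G^*$ would avoid $Q$. These two edge sets share no vertex, so $\kappa(\Omega)\le|Q|$. ∎

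**Assumption 1.** (a) The state graph is covered by vertex disjoint cycles, loops included. (b) Each of its strongly connected components contains a loop.

Both conditions hold if the pattern of $A$ contains a Hurwitz matrix [18], because such a matrix is nonsingular and its irreducible diagonal blocks have negative trace.

**Example 1.** Take five states, each with a loop, and the edges
$$\tilde u_1\to x_1,\quad \tilde u_2\to x_2,\quad x_1,x_2\to x_3\to x_4,x_5,\quad x_4\to\tilde y_1,\quad x_5\to\tilde y_2 .$$
All input–output paths of $\mathcal G$ cross $x_3$, so the continuous-time rank is 1. However $r^*=2$, and Theorem 6 will show that $P(z)$ has generic rank 2.

Now take two states with loops and an edge $x_1\to x_2$. Let two inputs drive only $x_1$, and measure each state. The graph of $(\Phi,\Gamma,C)$ generically has a 2-linking, but $\operatorname{rank}P\le\operatorname{rank}B=1$.

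## IV. Rank and zeros of sampled structured systems

Call parameter values *independent* if they are algebraically independent over $\mathbb Q$. Almost all values are independent. Replacing $(A,B,T)$ by $(tA,tB,T/t)$ does not change $\Phi$ or $\Gamma$. By Fubini's theorem, a rank or zero property of the sampled plant is therefore generic if, for each independent value, it holds for all but countably many $T$.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, and put $\mu_i=e^{\lambda_iT}$. We first show that the $\mu_i$ behave as free variables.

**Lemma 2.** *Under Assumption 1, for independent parameter values, the $\lambda_i$ are linearly independent over $\mathbb Q$. Hence any given nonzero complex rational function is defined and nonzero at $(\mu_1,\dots,\mu_n)$ for all but countably many $T$.*

*Proof.* Suppose $\sum q_i\lambda_i=0$ with rational $q_i$ and $q_1\ne0$. Let $\lambda_1$ belong to the diagonal block $A_K$ of a strongly connected component $K$. Let $a$ be the weight of a loop at $v\in K$, and let $\mathbb F$ be the algebraic closure of the field generated by the other parameters. The characteristic polynomial of $A_K$ is $\chi=\alpha-a\beta$, where $\alpha,\beta\in\mathbb F[s]$ are monic of degrees $|K|$ and $|K|-1$.

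Lin's theorem [19] says that a structured pair $(A,B)$ is generically controllable if every state is reachable from an input and $[A\ B]$ has full row term rank. So $(A_K,e_v,e_v^\top)$ is controllable and observable, and its transfer function $\beta/\chi$ is in lowest terms. Thus $\alpha,\beta$ are coprime and $\chi$ is irreducible over $\mathbb F(a)$.

Extend the valuation at $a=\infty$ to the splitting field of $\chi$. By the Newton polygon exactly one root has a pole there. By irreducibility we can choose the extension so that this root is $\lambda_1$. The eigenvalues of the other components lie in $\mathbb F$. Hence $\sum q_i\lambda_i$ has a pole, a contradiction.

A nonzero polynomial in the $\mu_i$ is therefore a nontrivial combination of exponentials in $T$ with distinct exponents. Its zeros are isolated. ∎

When $A$ has distinct eigenvalues, let $\hat B,\hat C$ be $B,C$ in a basis of eigenvectors. For a set $S$ of eigenvalues put
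$$\hat\kappa(S)=\operatorname{rank}(\text{columns }S\text{ of }\hat C)+\operatorname{rank}(\text{rows outside }S\text{ of }\hat B).$$
This function is submodular, and its minimum will turn out to be the sampled rank. The difficulty is that the eigenvectors of a sparse generic matrix need not be in general position, so we cannot read $\hat\kappa$ off the closure. We bound it on a special family of matrices.

**Definition 3.** A *forest of cycles* is a matrix $A_0$ of the following form. The states are partitioned into cycles. On a cycle $K$ with states $0,\dots,p-1$, the diagonal block maps $(x_0,\dots,x_{p-1})$ to $(x_1,\dots,x_{p-1},a_Kx_0)$. The $a_K$ are algebraically independent. All other edges have weight 1, and they form an oriented forest when the cycles are contracted.

The eigenvalues of $A_0$ are the roots of the polynomials $s^{|K|}-a_K$, so they are distinct and nonzero. After relabelling, $A_0^\top$ is also a forest of cycles.

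For a union of cycles $Z$, let $|Z|$ be its number of states and $E_Z$ the span of its eigenvectors. For $I\subseteq X$, let $\rho_I(Z)$ be the dimension of the projection of $E_Z$ onto the coordinates $I$. Define $\sigma_J(Z)$ in the same way from $A_0^\top$. Both are submodular in $Z$. The eigenvector matrix is block triangular with invertible diagonal blocks, so
$$\rho_I(Z)\ge|I\cap Z|,\qquad \sigma_J(Z)\ge|J\cap Z|,\tag{2}$$
with equality for $Z=X$.

**Lemma 3.** *In a forest of cycles, let $K$ be a cycle of $Z$ that is reachable from no other cycle of $Z$. Let $N$ be the union of the cycles outside $Z$ that are reachable from $K$. If $N\neq\varnothing$, then for every $I\subseteq X$,*
$$\frac{\rho_I(Z)-\rho_I(Z\setminus K)}{|K|}\ \ge\ \frac{\rho_I(Z\cup N)-\rho_I(Z)}{|N|}.$$

*Proof.* Write the two sides as $k/p$ and $d/q$, with $p=|K|$ and $q=|N|$. Let $\Omega$ be the smallest closed set containing $K$. Take the row vectors supported on $I$ that annihilate $E_{Z\setminus K}$, and let $W$ be the space of their restrictions to $\Omega$. Since $\mathbb C^\Omega=E_\Omega$ and $(Z\setminus K)\cup\Omega=Z\cup N$, we have $\dim W=k+d$. The restrictions of $W$ to $E_K$ form a space of dimension $k$.

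Let the edges leaving $K$ be $j_t\to s_t$. Let $\Omega_t$ be the smallest closed set containing $s_t$, and $A_t$ the restriction of $A_0$ to it. The sets $\Omega_t$ partition $\Omega\setminus K$ and lie in different trees of the forest with $K$ deleted. Each eigenvector of $Z\setminus K$ is supported in a single such tree and does not depend on $a_K$. Therefore
$$W=\mathbb C^{I\cap K}\oplus\bigoplus_tW_t,\qquad W_t\subseteq\mathbb C^{\Omega_t}.\tag{3}$$
These spaces are defined over the algebraic closure $\mathbb F$ of $\mathbb Q(a_{K'}:K'\ne K)$, and we now regard them as $\mathbb F$-spaces.

Fix $\lambda$ with $\lambda^p=a_K$. It is transcendental over $\mathbb F$. Its eigenvector equals $(1,\lambda,\dots,\lambda^{p-1})$ on $K$, equals $\lambda^{j_t}(\lambda I-A_t)^{-1}e_{s_t}$ on $\Omega_t$, and vanishes elsewhere. Its product with $\eta\in W$ is
$$\varphi_\eta(\lambda)=\sum_{j\in I\cap K}\eta_j\lambda^j+\sum_t\lambda^{j_t}\psi_t(\lambda),\qquad \psi_t=\eta|_{\Omega_t}(\lambda I-A_t)^{-1}e_{s_t}.\tag{4}$$
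Each $\psi_t$ is strictly proper. Its poles are simple eigenvalues of $N\cap\Omega_t$, because $\eta$ annihilates the eigenvectors of $Z\cap\Omega_t$.

Moreover, $\psi_t=0$ only if $\eta|_{\Omega_t}=0$. Indeed, a left eigenvector of $A_t$ has no zero entry on its own cycle. This property propagates backwards along the unique forest path to $s_t$, since the resolvent of a cycle at a nonzero point has no zero entry. So if all residues of $\psi_t$ vanish, $\eta|_{\Omega_t}$ annihilates every eigenvector of $A_t$.

Let $L\subseteq\mathbb F(\lambda)$ be the span of the $\varphi_\eta$ over $\mathbb F(\lambda^p)$. The coordinates of $\varphi_\eta$ in the basis $1,\lambda,\dots,\lambda^{p-1}$ are related to its values at the $p$ roots of $s^p-a_K$ by an invertible Vandermonde matrix. Hence $\dim L=k$.

Let $D\subseteq\mathbb Z$ be the set of orders at $\lambda=0$ of the nonzero elements of $L$. Elements whose orders are distinct modulo $p$ are independent over $\mathbb F(\lambda^p)$. So $D$ is a union of at most $k$ residue classes modulo $p$.

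Fix $h\in\mathbb Z$. In (4), replace each exponent $j$ and $j_t$ by its representative modulo $p$ in $[h,h+p)$. By (3) each summand of (4) lies in $L$, so the modified function lies in $L$ too. It still determines $\eta$, because different $\psi_t$ have disjoint sets of nonzero poles. We obtain an $\mathbb F$-subspace of $L$ of dimension $k+d$, whose elements have the form
$$\lambda^h\,g(\lambda)/\chi_N(\lambda),\qquad \deg g<p+q .$$
Here $g$ is a polynomial, $\chi_N$ is the characteristic polynomial of $N$, and $\chi_N(0)\ne0$. This subspace realizes $k+d$ distinct orders at zero, all in $[h,h+p+q)$. Thus
$$k+d\le|D\cap[h,h+p+q)| .$$
Averaging over $h=0,\dots,p-1$ gives $k+d\le(p+q)k/p$, that is, $d/q\le k/p$. ∎

The next lemma uses this inequality, for $A_0$ and for $A_0^\top$, to pass from closed sets to arbitrary unions of cycles.

**Lemma 4.** *In a forest of cycles, let $(I,J)$ be a random pair of subsets of $X$, and let $\varepsilon,\kappa_0\in\mathbb R$. Suppose that*
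$$\mathbb E\big[|I\cap\Omega|+|J\setminus\Omega|\big]-\varepsilon|\Omega|\ge\kappa_0\quad\text{for all closed }\Omega.\tag{5}$$
*Then $\mathbb E[\rho_I(Z)+\sigma_J(X\setminus Z)]-\varepsilon|Z|\ge\kappa_0$ for every union of cycles $Z$.*

*Proof.* Put $\rho=\mathbb E\rho_I$, $\sigma=\mathbb E\sigma_J$ and $M=\mathbb E|J|-\kappa_0$. For a vector $\xi$ indexed by the cycles, write $\xi(Z)=\sum_{K\subseteq Z}|K|\xi_K$. For two such vectors $\xi,\zeta$, put $w_K=\zeta_K+\varepsilon-\xi_K$. Minimize $\frac12\sum_K|K|(\xi_K^2+\zeta_K^2)$ subject to

- $\xi(Z)\le\rho(Z)$ and $\zeta(Z)\le\sigma(Z)$ for all $Z$, with equality for $Z=X$;
- $w(\Omega)\le M$ for all closed $\Omega$.

By (2) and (5), the point $\xi_K=\mathbb E|I\cap K|/|K|$, $\zeta_K=\mathbb E|J\cap K|/|K|$ is feasible. Let $(\xi,\zeta)$ be the minimizer. It suffices to prove $w(Z)\le M$ for *every* $Z$, because
$$\rho(Z)+\sigma(X\setminus Z)-\varepsilon|Z|\ \ge\ \xi(Z)+\zeta(X\setminus Z)-\varepsilon|Z|\ =\ \mathbb E|J|-w(Z).$$

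In each of the three families of constraints, the sets attaining equality (the *tight* sets) are closed under union and intersection. The optimality conditions are
$$\xi-\pi=\text{const}-\sum_Z\beta_Z\mathbf 1_Z,\qquad \zeta+\pi=\text{const}-\sum_Z\beta'_Z\mathbf 1_Z,\qquad \pi=\sum_\Omega\alpha_\Omega\mathbf 1_\Omega,$$
with nonnegative multipliers supported on tight sets. Consequently:

- the sublevel sets of $\xi-\pi$ are tight for $\rho$;
- the sublevel sets of $\zeta+\pi$ are tight for $\sigma$;
- $\pi$ is nonnegative and nondecreasing along edges, and every nonempty set $\Omega=\{\pi>\theta\}$ with $\theta\ge0$ has $w(\Omega)=M$.

We claim that every sublevel set $Z=\{\xi-\pi\le\theta\}$ is closed. Otherwise some cycle of $Z$ reaches a cycle outside $Z$. Going upstream, we find such a cycle $K$ that is reachable from no other cycle of $Z$. Take $N$ as in Lemma 3. Tightness of $Z$, feasibility, and Lemma 3 averaged over $I$ give
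$$\xi_K\ \ge\ \frac{\rho(Z)-\rho(Z\setminus K)}{|K|}\ \ge\ \frac{\rho(Z\cup N)-\rho(Z)}{|N|}\ \ge\ \frac{\xi(N)}{|N|}.$$
So $\xi_K\ge\xi_{K'}$ for some cycle $K'\subseteq N$. Since $\pi_K\le\pi_{K'}$, we get $\xi_{K'}-\pi_{K'}\le\theta$, a contradiction.

Thus $\xi-\pi$ is nonincreasing along edges. The same argument, applied to $A_0^\top$ and $-\pi$, shows that $\zeta+\pi$ is nondecreasing along edges. Hence $w$ is nondecreasing along every edge on which $\pi$ is constant.

For each value $\theta$ of $\pi$, the set
$$\{\pi>\theta\}\cup\{\pi=\theta,\ w>0\}$$
is therefore closed, and the value of $w$ on it is at most $M$. If $\theta<\max\pi$, the first part already contributes $M$, so the second part is empty. Thus $w$ is positive only where $\pi$ is maximal. Taking $\theta=\max\pi$ gives $w(\{w>0\})\le M$, and so $w(Z)\le M$ for all $Z$. ∎

**Proposition 5.** *Under Assumption 1(a), for independent parameter values, $A$ has distinct eigenvalues and, for every real $\varepsilon$,*
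$$\min_S\big(\hat\kappa(S)-\varepsilon|S|\big)=\min_{\Omega\text{ closed}}\big(\kappa(\Omega)-\varepsilon|\Omega|\big).$$

*Proof.* Let $\kappa_0$ be the right side. We prove $\ge$ in four steps.

*Choice of $(I,J)$.* Consider the following zero-sum game. The maximizer picks $I,J\subseteq X$ with $c(I)=|I|$ and $b(J)=|J|$. The minimizer picks a closed $\Omega$. The payoff is $|I\cap\Omega|+|J\setminus\Omega|-\varepsilon|\Omega|$.

The payoff is affine in $\mathbf 1_\Omega$. So any mixed strategy of the minimizer can be replaced by one supported on a chain of closed sets, namely the level sets of its mean. Against a chain, successive extension of bases gives $I,J$ with $|I\cap\Omega|=c(\Omega)$ and $|J\setminus\Omega|=b(X\setminus\Omega)$ along the whole chain. The value of the game is thus at least $\kappa_0$. By the minimax theorem some random pair $(I,J)$ satisfies (5).

*Reduction to a forest.* Fix a cover by disjoint cycles and contract each cycle. Closed sets are unions of these cycles. Condition (5) reads $\max_{\Omega\text{ closed}}w_0(\Omega)\le\mathbb E|J|-\kappa_0$ for an additive function $w_0$. By linear programming duality this maximum equals
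$$\min\ \sum_K\big(w_0(K)-\text{outflow}(K)+\text{inflow}(K)\big)^+,$$
taken over nonnegative flows on the contracted graph.

An optimal flow of minimal support is carried by a forest, because pushing flow around an undirected cycle changes no balance. The same duality, applied to that forest, shows that (5) holds for its closed sets. Keep the cycles and one state edge for each forest edge, and set the other parameters of $A$ to zero. This gives a forest of cycles $A_0$ within the pattern of $A$.

*The bound at $A_0$.* Choose the $a_K$ and the free entries of $B,C$ jointly independent. Specializing $C$ to a matching of $I$ into the outputs, and $B$ likewise for $J$, cannot increase ranks. Hence the set $S$ of eigenvalues of a union of cycles $Z$ satisfies $\hat\kappa(S)\ge\rho_I(Z)+\sigma_J(X\setminus Z)$. Lemma 4 gives
$$\hat\kappa(S)-\varepsilon|S|\ge\kappa_0\tag{6}$$
for these sets $S$.

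The left side of (6) is submodular, so it has a unique largest minimizer among all sets of eigenvalues. That minimizer is invariant under the Galois group over the field of parameters. Each $s^{|K|}-a_K$ is irreducible, so the minimizer comes from a union of cycles. Thus (6) holds for all $S$.

*Return to the full pattern.* Near $(A_0,B,C)$ the eigenvalues stay distinct, the eigenvectors vary continuously and ranks do not decrease. So (6) holds for all $S$ at some independent parameter value. Any two independent values correspond under an isomorphism between the algebraic closures of the fields they generate. Hence the eigenvalues are distinct and (6) holds at every independent value.

For the reverse inequality, let $\Omega$ be closed. Then $\mathbb C^\Omega$ is $A$-invariant, so it is spanned by the eigenvectors of a set $S_\Omega$. We have $|S_\Omega|=|\Omega|$ and $\hat\kappa(S_\Omega)=\kappa(\Omega)$. ∎

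**Theorem 6.** *Under Assumption 1, the generic rank of $P(z)$ is the maximum size $r^*$ of a linking from $U$ to $Y$ in $\mathcal G^*$. Generically the first Markov parameter $C\Gamma$ already has this rank.*

*Proof.* Write $P=C\Theta B$, where $\Theta$ is a function of $A$. For closed $\Omega$, split $B$ into its rows inside and outside $\Omega$. Since $\Theta$ preserves $\mathbb C^\Omega$, the two parts contribute rank at most $c(\Omega)$ and $b(X\setminus\Omega)$. Proposition 1 gives $\operatorname{rank}P\le r^*$.

Now take independent values. By Edmonds' matroid intersection theorem, the largest set of indices on which both the columns of $\hat C$ and the rows of $\hat B$ are independent has size $\min_S\hat\kappa(S)$. By Proposition 5 with $\varepsilon=0$, this size is $r^*$. The Cauchy–Binet formula then shows that some $r^*\times r^*$ minor of $\hat C\operatorname{diag}(t_i)\hat B$ is a nonzero polynomial in the $t_i$.

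At $t_i=(\mu_i-1)/\lambda_i$ this matrix is $C\Gamma$. By Lemma 2 it has rank at least $r^*$ for all but countably many $T$. Finally, $zP(z)\to C\Gamma$ as $z\to\infty$. ∎

An *invariant zero* is a point $z\in\mathbb C$ at which
$$\Sigma(z)=\begin{bmatrix}zI-\Phi&-\Gamma\\ C&0\end{bmatrix}$$
has rank less than $n+m$. If $r^*<m$, every point is one. The next theorem treats the remaining case.

**Theorem 7.** *Let Assumption 1 hold and $r^*=m$. Call a closed set $\Omega$ critical if $\kappa(\Omega)=m$. Generically:*

1. *if $c(\Omega)=|\Omega|$ for every critical set, there is no invariant zero $z\ne1$;*
2. *otherwise there is an invariant zero $z\neq0$;*
3. *$z=1$ is an invariant zero if and only if $\left[\begin{smallmatrix}A&B\\C&0\end{smallmatrix}\right]$ has term rank less than $n+m$.*

*Proof.* Take independent values, exclude the countably many $T$ for which some $\mu_i=1$, and put $\nu_i=\lambda_i/(\mu_i-1)$. Multiply the first block row of $\Sigma(z)$ by $(\int_0^Te^{At}dt)^{-1}$ and pass to the eigenbasis. The result is
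$$\hat\Sigma(\gamma)=\begin{bmatrix}\operatorname{diag}(\gamma)&-\hat B\\ \hat C&0\end{bmatrix},\qquad \gamma=(z-1)\nu-\lambda .$$
At $z=1$ we have $\gamma=-\lambda$, which proves 3.

*Proof of 1.* Critical sets minimize the submodular function $\kappa$, so there is a largest one, $\Omega^*$. Put $S^*=S_{\Omega^*}$. Proposition 5 gives $\hat\kappa\ge m$. If $\hat\kappa(S)=m$, then $\hat\kappa(S\cup S^*)=m$ by submodularity. Proposition 5 with $0<\varepsilon<1/n$ then gives $|S\cup S^*|\le|\Omega^*|$, so $S\subseteq S^*$. By hypothesis the columns $S^*$ of $\hat C$ are independent. Hence
$$\hat\kappa(S)\ge m+1\quad\text{whenever the columns }S\text{ of }\hat C\text{ are dependent.}\tag{7}$$

Let $\mathcal V$ be the set of $\gamma\in\mathbb C^n$ for which $\hat\Sigma(\gamma)$ has a kernel vector $(x,u)\ne0$. Since $r^*=m$, the matrix $B$ is injective, so $x\neq0$. Let $S$ be the support of $x$. Then $\hat Cx=0$, and $\hat Bu$ vanishes outside $S$. By (7), the pair $(x,u)$ lies in a linear space of dimension $|S|+m-\hat\kappa(S)\le|S|-1$.

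For $i\in S$ we have $\gamma_i=(\hat Bu)_i/x_i$, which is unchanged when $(x,u)$ is scaled. The other $n-|S|$ coordinates of $\gamma$ are free. Thus $\dim\mathcal V\le n-2$, and the set
$$\{(\gamma+\lambda)/t:\ \gamma\in\mathcal V,\ t\ne0\}$$
lies in an algebraic hypersurface that does not depend on $T$. An invariant zero $z\neq1$ would put $\nu$ on this hypersurface. By Lemma 2 that happens for only countably many $T$.

*Proof of 2.* Let $\Omega$ be critical with $c(\Omega)<|\Omega|$. The inputs $u$ with $Bu\in\mathbb C^\Omega$ form a space of dimension $m-b(X\setminus\Omega)=c(\Omega)$. Restrict $\hat\Sigma$ to these inputs and to states in $\mathbb C^\Omega$. Keep $c(\Omega)$ output rows that span the others on $\mathbb C^\Omega$.

The result is a square matrix whose kernel vectors are kernel vectors of $\hat\Sigma$. Its determinant $Q(\gamma)$ is homogeneous of degree $|\Omega|-c(\Omega)\ge1$. If $Q\equiv0$, every $z$ is a zero. Otherwise the polynomial $Q((z-1)\nu-\lambda)$ has leading coefficient $Q(\nu)$ and constant coefficient $Q(-\nu-\lambda)$. By Lemma 2 both are nonzero for all but countably many $T$, and then there is a nonzero root. ∎

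These conditions can be checked in polynomial time. In 1 it suffices to test $\Omega^*$. By Proposition 1, a state $x$ lies in $\Omega^*$ exactly when adding a new input, which drives $x$ through a new state, leaves $r^*$ unchanged.

## V. FDI of node failures on sampled MCNs

**Definition 4.** The graph $\mathcal G^*_F$ is obtained from $\mathcal G^*$ by adding a vertex for each failure signal $f$, with an edge to each input or output vertex in $\phi(f)$.

**Lemma 8.** *For any plant pattern, $H$ generically has full column rank if and only if the signals can be assigned distinct components, each $f$ to an element of $\phi(f)$, with the following property. If $J$ and $I_0$ are the assigned inputs and outputs, the submatrix of $P$ with columns $J$ and rows outside $I_0$ has generic rank $|J|$.*

*Proof.* The matrix $O$ is diagonal and generically nonsingular. So the stated property says that the columns $J\cup I_0$ of $[OP\ \ I_\ell]$ are generically independent. Necessity follows from the Cauchy–Binet formula applied to (1).

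For sufficiency, take a node $v$ that transmits component $i$. In that routing graph, multiply the weights leaving $v$ by $t\ne0$ and divide those entering $v$ by $t$. If $v$ is the sensor of component $i$, also divide row $i$ of $C$ by $t$. This multiplies $F_{v,i}$ by $t$ and leaves $OP$ and the rest of $F$ unchanged.

Suppose all $r\times r$ minors of $H$ vanish identically. They then vanish after any such rescaling of the entries of $F$. By continuity they vanish when all entries outside the assignment are set to zero. This contradicts the independence of the columns $J\cup I_0$. So some minor is not identically zero, and by analyticity it is generically nonzero. ∎

**Theorem 9.** *Under Assumption 1, the diagonal FDI problem for $r$ failure signals is generically solvable if and only if $\mathcal G_F^*$ has an $r$-linking from these signals to $Y$.*

*Proof.* Such a linking consists of an assignment as in Lemma 8, together with a $|J|$-linking in $\mathcal G^*$ from $J$ to $Y\setminus I_0$. Apply Theorem 6 to the plant with these inputs and outputs. ∎

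When individual nodes cannot be isolated, we group them. A partition of the suspected nodes is *isolable* if each cluster has a residual filter that ignores the other clusters and responds to all of its own signals that affect $y$. Equivalently, the column spaces of $H$ belonging to the clusters are linearly independent.

**Corollary 10.** *Under Assumption 1, there is generically a unique finest isolable partition. It depends only on $\mathcal G^*_F$ and on which node owns each signal, and it is computable in polynomial time.*

*Proof.* By Theorem 9, applied to all subsets of signals, the column matroid of $H$ is generically the linking matroid of $\mathcal G_F^*$. Rank is additive over a partition exactly when each part is a union of connected components of the matroid. So we merge nodes whenever they own signals in the same component. The components are found from the fundamental circuits of one basis, and each independence test is a maximum flow computation. ∎

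We now let a set $\bar V$ of malicious nodes add an arbitrary signal to each component they transmit, with the initial state unknown. Write $Ff=(a,e)$, where $a$ and $e$ are the corruptions that arrive at the actuators and at the controller.

**Definition 5.** The set $\bar V$ is *exposed* if, for $u=0$ and for all initial states and signals, whenever $y(k)$ is eventually zero, so are $x(kT)$, $a(k)$ and $e(k)$.

By linearity, if $\bar V_1\cup\bar V_2$ is exposed, then attacks by $\bar V_1$ and $\bar V_2$ that produce the same $u$ and $y$ eventually have the same sampled state and the same corruptions.

**Theorem 11.** *Let Assumption 1 hold. Let $J$ be the inputs transmitted by some node of $\bar V$, and $I$ the outputs transmitted by none. Then $\bar V$ is generically exposed if and only if the plant $(A,B_J,C_I)$, with inputs $J$ and outputs $I$, satisfies the following:*

1. *$\left[\begin{smallmatrix}A&B_J\\C_I&0\end{smallmatrix}\right]$ has term rank $n+|J|$;*
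2. *every closed set with $\kappa(\Omega)=|J|$ has $c(\Omega)=|\Omega|$;*
3. *if an output lies on every $|J|$-linking of the closure, then all its routing paths have the same delay.*

*Proof.* From some time on, the attacker can choose $a$ freely on $J$ and $e$ freely outside $I$. In particular it can cancel the outputs outside $I$. Also, $e$ is eventually zero if $x$ and $y$ are. By the Smith form over Laurent polynomials, $\bar V$ is therefore exposed exactly when
$$\begin{bmatrix}zI-\Phi&-\Gamma_J\\ O_I(z)C_I&0\end{bmatrix}\tag{8}$$
has full column rank for every $z\ne0$.

($\Rightarrow$) If condition 1 fails, (8) loses rank at $z=1$. If it holds, the plant is generically left invertible, so Theorem 7 applies. Failure of condition 2 then gives a nonzero invariant zero. If condition 3 fails at output $i$, then $O_i$ generically has a nonzero root. Row $i$ of the lower block vanishes there, and by Theorem 6 the remaining rows have deficient rank at every $z$.

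($\Leftarrow$) By Theorem 7 the plant generically has no invariant zero. So (8) can lose rank only at a nonzero root of some $O_i$. By condition 3 and Theorem 6, the plant without output $i$ is then still left invertible, so it has finitely many invariant zeros.

For fixed $z\ne0$, $O_i(z)$ is a nonzero polynomial in weights that occur nowhere else. Generically, therefore, the nonzero roots of $O_i$ avoid that finite set and the roots of the other $O_j$. At each such root the remaining rows of (8) have full column rank. ∎

The delays assigned by the schedule play no role in Theorem 9, in agreement with [1]. Condition 3 shows that they matter when every persistent attack must be detected.

**Example 2.** In the first plant of Example 1, let relay $v_j$ carry only input $j$, for $j=1,2$. The graph $\mathcal G$ has no 2-linking, yet by Theorem 9 the two relays can generically be isolated, even when they fail together.

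The set $X$ is critical and $c(X)=2<5$. After adding a sensor on $x_3$, only the empty set is critical, and Theorem 7 leaves $z=1$ as the sole invariant zero. The only inputs that can then be hidden from the three sensors by a suitable initial state are polynomial in time.

## VI. Removing Assumption 1

Theorem 6 fails if either part of Assumption 1 is dropped.

**Example 3.** Take a hub $x_0$ with a loop, joined in both directions to $x_1,\dots,x_4$. Put inputs on $x_1,x_2$ and outputs on $x_3,x_4$. Part (b) holds and $r^*=2$. Every walk from an actuated state to a measured state first enters $x_0$ and finally leaves $x_0$. So $P$ factors through a scalar and has rank at most 1.

Next take the cycle $x_1\to x_2\to x_3\to x_4\to x_1$, without loops. Put inputs on $x_1,x_2,x_3$ and outputs on $x_2,x_3,x_4$. Part (a) holds and $r^*=3$. Up to scaling of rows and columns, $P$ is a submatrix of $g(A)^{-1}$, where
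$$g(s)=\frac{s(z-e^{sT})}{e^{sT}-1}=\frac{z-1}{2}\,s\coth\frac{sT}{2}-\frac{z+1}{2}\,s .$$
By the cofactor formula, $\det P$ is a multiple of $g(A)_{41}$. The first term of $g$ is even, all walks from $x_1$ to $x_4$ have odd length, and $A_{41}=0$. Hence $\det P\equiv0$.

A formula for all plants is available when the devices do not act at the same instant. Fix $0<t_0<T$. Let actuator $j$ be updated at the times $kT+\tau_j$ and sensor $i$ be read at the times $kT+\vartheta_i$, where $0<\tau_j<t_0<\vartheta_i<T$. Let $P$ now denote the resulting transfer matrix.

**Theorem 12.** *For every plant, every $T$ and almost all such $(\tau,\vartheta)$,*
$$\operatorname{rank}P=\min_{I\subseteq Y,\ J\subseteq U}\big(\ell-|I|+m-|J|+\delta(I,J)\big),\tag{9}$$
*where $\delta(I,J)$ is the McMillan degree of $C_I(sI-A)^{-1}B_J/s$.*

*For an arbitrary pattern, restrict $\mathcal G$ to the vertices that lie on walks from $J$ to $I$. Generically, $\delta(I,J)$ is the largest number of input and state vertices covered there by a disjoint family of cycles and paths from $J$ to $I$. The generic value of (9) is computable in polynomial time.*

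*Proof.* The step response is $\bar Ce^{\bar At}\bar B$, where $\bar A=\left[\begin{smallmatrix}A&B\\0&0\end{smallmatrix}\right]$, $\bar B=\left[\begin{smallmatrix}0\\I_m\end{smallmatrix}\right]$ and $\bar C=[C\ \ 0]$. Hence
$$P_{ij}(z)=(z-1)\,\big(\bar C_ie^{\bar A\vartheta_i}\big)\,\big((zI-e^{\bar AT})^{-1}e^{-\bar A\tau_j}\bar B_j\big).$$
Fix $z\neq1$ outside the spectrum of $e^{\bar AT}$. As $\vartheta_i$ varies, the first vector spans $W_i=\operatorname{span}_k\bar C_i\bar A^k$. As $\tau_j$ varies, the second spans $V_j=\operatorname{span}_k\bar A^k\bar B_j$. Minors are multilinear in these vectors and analytic in the instants. So for almost all instants the rank is the maximum rank of $[w_iv_j]$ over $w_i\in W_i$ and $v_j\in V_j$.

Rado's theorem says that the maximum rank of a family of vectors, one from each of the subspaces $V'_1,\dots,V'_m$, is $\min_J(m-|J|+\dim\sum_{j\in J}V'_j)$. Apply it first to the columns, with the $w_i$ fixed and generic, and then to the rows. This gives (9), with $\delta(I,J)$ equal to the rank of the pairing between $\sum_{i\in I}W_i$ and $\sum_{j\in J}V_j$. That rank is the Hankel rank, which is the McMillan degree.

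For the graph formula, note that the deleted vertices do not affect this degree. Regard the remaining input and state vertices as the states of $\bar A$. Let $n_0$ be the largest number of them covered by disjoint cycles, and $n_1$ the number in the statement.

Generically there are $n_0$ nonzero eigenvalues. Nonzero modes are generically controllable when all states are reachable from the inputs, and dually observable [15]. So these modes contribute $n_0$ to the degree.

The pole at zero contributes its largest order among all minors of the transfer matrix, the empty minor included. Up to sign, each minor is a determinant of a bordered matrix $sI-\bar A$, divided by $\det(sI-\bar A)$. In these determinants each disjoint family of paths and cycles contributes its own monomial in the parameters, times $s$ to the number of uncovered vertices. The largest pole order is therefore $n_1-n_0$, and $\delta=n_1$.

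Finally, $n_1$ is computed by a minimum-cost circulation with unit vertex capacities. The rank of a block submatrix is submodular as a function of the deleted rows and the retained columns. So (9) is a submodular minimization, which takes polynomial time [20]. ∎

The proof of Lemma 8 applies unchanged to this timing. Together with (9) it gives an exact generic FDI condition for every plant pattern.

Two questions are not settled here. One is the generic rank under synchronous sampling for patterns that violate Assumption 1, where Example 3 shows that the parity of walks matters. The other is conditioning: our results concern exact decoupling, and it remains to quantify how sensitive the directions gained by sampling are to noise as $T\to0$.
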